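\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Tuned Deterministic Lookaheads versus Stochastic Lookaheads:\\
Sharp asymptotics for a large storage device with rolling forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghadimi and Powell argue that a deterministic lookahead with tuned forecast multipliers can replace, and even outperform, a stochastic lookahead. We prove this for one storage device whose capacity $B$ tends to infinity. We assume bounded stationary data, rolling forecasts of fixed range, and a mean storage flow that responds smoothly to the value of stored energy. Forecast errors need not be small. Policies are compared by their long-run average cost in excess of the infinite-capacity cost, and every lookahead credits leftover energy at its infinite-capacity value. For a lossless device with a convex grid cost, an explicit lookup table of wind multipliers, of length $O(B^2)$, is asymptotically optimal. A table that also modifies prices is asymptotically optimal for a lossy linear program with random prices. In contrast, the rolling two-stage stochastic program, solved exactly over a long horizon, adjusts the marginal value of energy by only half of the asymptotically optimal amount. Its excess cost is $(\frac14+o(1))\log B$ times the optimum, and no choice of horizon or number of sampled scenarios removes the logarithm. A dynamic program that freezes the forecast loses a power of $B$ when forecast revisions are sufficiently correlated across lead times.
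\end{abstract}

\section{Introduction}

A storage operator who receives a new wind forecast every period faces a control problem whose state contains the whole forecast. In practice it is replaced by a lookahead model that is solved again every period. \citet{GP} propose keeping this model deterministic and multiplying its forecasts by tuned parameters, which they call a parametric cost function approximation (CFA). In their experiments, a table with one multiplier per lead time does much better than a single multiplier or none.

The case for this approach rests on a stronger claim, made there and in \citet{PG}. Practical stochastic lookaheads are themselves approximations. A two-stage program lets later decisions see the future, and a dynamic program on the storage level freezes the forecast. A tuned deterministic model might therefore beat both. We prove this claim, with sharp constants, for a large storage device.

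Earlier work addresses related questions. \citet{PK} show numerically that untuned deterministic reservoir models can perform poorly. \citet{KPA} show that they can nevertheless beat a dynamic program fitted to a finite sample; our comparison holds when the distributions are known. For martingale forecasts \citep{HJ}, \citet{LSR} bound the errors of inventory heuristics, and \citet{TW} analyze a production system through a forecast-corrected inventory level, a device we also use. \citet{GTL} show that a fixed forecast offset is optimal in an infinite-capacity limit, whereas we study the loss caused by finite capacity. \citet{GZ} show that a lookahead whose costs can be changed freely can reproduce an optimal policy. Recently, \citet{AKK} proved finite-horizon regret bounds for a storage trading rule driven by simulated marginal values. The work mathematically closest to ours is that of \citet{LS}. For Brownian input and quadratic cost, they found the optimal constant and the cotangent control that appear below. These are our benchmark, and we do not claim them as new.

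We consider one device of capacity $B\to\infty$, with bounded stationary data and forecasts of fixed range $H$. The mean flow into storage must respond smoothly to the value of stored energy (Assumption~A). Lookaheads may extend beyond $H$, where the forecast equals the mean, and they credit leftover energy at its infinite-capacity value. The \emph{excess cost} of a policy is its long-run average cost minus the infinite-capacity cost. Its optimal value is asymptotic to
\begin{equation}\label{DB}
\Delta_B=\frac{\pi^2\kappa\sigma^4}{2B^2},
\end{equation}
where $\kappa$ is the curvature of the cost and $\sigma^2$ is the variance of one period's forecast revision, summed over lead times.

There are three contributions. First, we construct lookup tables whose excess cost is $(1+o(1))\Delta_B$ (Theorem~\ref{thm:table}). For a lossless device with convex grid cost, only the wind forecast is modified. The table, of length $O(B^2)$, creates a margin of about $z\sigma\sqrt\tau$ at lead times $1\ll\tau\ll B^2$. The best choice is $z=2$, and the order of the excess cost changes at $z=\sqrt2$. For a variant of the linear program of \citet{GP} with random prices, the table also modifies price forecasts.

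Second, we find the asymptotic excess cost of the rolling two-stage stochastic program (Theorem~\ref{thm:two}). With exact expectations and a horizon of at least $B^3$, it hedges half as much as it should. This places it at the critical value $z=\sqrt2$, and its excess cost is $(\frac14+o(1))\Delta_B\log B$. A logarithmic loss remains for every horizon, for every number of sampled scenarios, and for every fixed number of exactly modeled stages.

Third, we show that freezing the forecast can cost more (Theorem~\ref{thm:fixed}). Let $\sigma_0^2$ be the one-period variance of the flow. If $\sigma^2>2\sigma_0^2$, the dynamic program whose only state is the storage level loses a factor of order at least $B^{1-2\sigma_0^2/\sigma^2}$, even though it is re-solved after every update.

Sections~\ref{sec:forecast} and~\ref{sec:model} set up the forecasts and the storage model, and Section~\ref{sec:policies} defines the policies. Section~\ref{sec:index} computes the excess cost of a policy from the value it places on stored energy. Section~\ref{sec:compare} applies this to each lookahead, and Section~\ref{sec:end} concludes.

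\section{Rolling Forecasts}\label{sec:forecast}

Let $(\zeta_t)_{t\in\mathbb Z}$ be independent and identically distributed. Let $\F_t$ be their history up to time $t$, together with any independent random numbers that the policy has used, and write $\E_t=\E[\,\cdot\,|\F_t]$. The data of period $t$ (wind, load and price) form a bounded vector
\[
\omega_t=\Phi(\zeta_{t-H+1},\dots,\zeta_t).
\]
The forecast made at time $t$ for time $t'$ is $f_{t,t'}=\E_t\omega_{t'}$. It equals $\bar\omega=\E\omega_0$ when $t'-t\ge H$.

For example, let $\zeta_t\in\mathbb R^H$ be bounded and centered, with any dependence among its coordinates, and update the wind forecast by
\begin{equation}\label{mmfe}
f^E_{t,t+j}=f^E_{t-1,t+j}+\epsilon_{t,j},\qquad 0\le j<H.
\end{equation}
The additive model has $\epsilon_{t,j}=\zeta_{t,j}$. The choice $\epsilon_{t,j}=\rho_Ef^E_{t-1,t+j}\zeta_{t,j}$ is the model of \citet{GP}, with bounded shocks and a flat initial forecast.

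For a bounded, centered scalar function $W_t$ of $\omega_t$, define
\[
G_t=\sum_{j\ge0}\E_tW_{t+j},\qquad \xi_t=G_t-\E_{t-1}G_t,\qquad
\sigma^2=\E\xi_0^2,\qquad \chi_t=\sum_{j\ge1}(\E_t\xi_{t+j}^2-\sigma^2).
\]
Thus $\xi_t$ is the revision made at time $t$, summed over lead times. Each sum has at most $H$ nonzero terms, so these variables are bounded. By construction,
\begin{equation}\label{corr}
G_{t+1}-G_t=\xi_{t+1}-W_t,\qquad \E_t\xi_{t+1}=0,\qquad
\E_t[\xi_{t+1}^2+\chi_{t+1}]-\chi_t=\sigma^2 .
\end{equation}
This is the martingale approximation of \citet{Gordin}. The partial sums of $W$ and $\xi$ differ by a bounded amount, and hence $\sigma^2=\sum_{|j|<H}\operatorname{Cov}(W_0,W_j)$.

\section{Energy Storage Model}\label{sec:model}

\noindent{\bf The state and the exogenous information}\\
At time $t$ the operator knows $\F_t$, which includes $\omega_t$ and all current forecasts, and the storage level $R_t\in[0,B]$.

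\medskip\noindent{\bf The decision and the transition}\\
The operator chooses a net flow $y_t$ from a fixed closed interval $I\subset[-w,w]$ containing $0$, subject to $R_{t+1}=R_t+y_t\in[0,B]$.

\medskip\noindent{\bf The objective function}\\
The cost of a period, after all other decisions in it are optimized, is $C(y_t,\omega_t)$. It is measurable, and it is convex and Lipschitz in $y\in I$, uniformly over bounded sets of data.

Fix a reference value $\lambda$ of stored energy. We say that $y$ \emph{responds to the price} $p$ if it minimizes $C(y,\omega)-(\lambda+p)y$ over $I$. Let $Y(p,\omega)$ be a measurable choice of response. Any response to a price below $p$ is at most $Y(p,\omega)$, and any response to a price above $p$ is at least $Y(p,\omega)$. The following is assumed throughout.

\medskip\noindent{\bf Assumption A.} \emph{There are $\lambda$ and $\kappa>0$ such that
\[
m(p):=\E Y(p,\omega_0)=p/\kappa+O(p^2),
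\]
and the centered flow $W_t=Y(0,\omega_t)$ has $\sigma^2>0$.}

\medskip
Put $\sigma_0^2=\E W_0^2$ and $u_t=y_t-W_t$, and define
\[
h(y,\omega)=C(y,\omega)-\lambda y-\min_{y'\in I}\{C(y',\omega)-\lambda y'\},\qquad h_t=h(y_t,\omega_t)\ge0 .
\]
Since $\sum_{t<T}y_t$ is bounded, the long-run average cost of a policy is $C_\infty+\Delta$, where
\[
C_\infty=\E\min_{y\in I}\{C(y,\omega_0)-\lambda y\},\qquad
\Delta=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E h_t .
\]
We call $\Delta$ the excess cost, and write $\Delta^*$ for its infimum over all nonanticipative policies. Corollary~\ref{cor:opt} shows that $\Delta^*\to0$, so $C_\infty$ is the infinite-capacity cost. Two models are of particular interest.

\medskip\noindent{\bf Model I: convex grid cost}\\
The data are the wind $E_t\ge0$, with mean $\mu>0$, and the load $D_t$. The device is lossless, $I=[-w,w]$, and $C(y,\omega)=g(y+D-E)$ for a convex $g\in C^3(\mathbb R)$. Let $\bar x=\E D_0-\mu$, and assume $g''(\bar x)>0$ and $w>\sup|E-D+\bar x|$. Then $\lambda=g'(\bar x)$ and $\kappa=g''(\bar x)$, and for small $p$,
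\begin{equation}\label{YI}
Y(p,\omega)=E-D+\bar x+m(p),\qquad m(p)=(g')^{-1}(\lambda+p)-\bar x .
\end{equation}

\noindent{\bf Model II: linear program with losses}\\
This is the model of \citet{GP}, with their bound on gross withdrawals by $R_t$ replaced by $R_{t+1}\ge0$. Wind is free and may serve the load or be stored. Energy can be bought, and stored energy sold, at a random price $P_t\ge0$ that never exceeds the cost of unserved load. The efficiencies are $\beta^c,\beta^d\in(0,1)$ and the rate limits are $\gamma^c,\gamma^d>0$, so $I=[-\gamma^d,\beta^c\gamma^c]$. With $e=\min\{\gamma^c,(E-D)^+\}$ and $\lambda+p>0$, we can take
\begin{equation}\label{YII}
Y(p,\omega)=\beta^ce+\beta^c(\gamma^c-e)\mathbf 1\{P<\beta^c(\lambda+p)\}-\gamma^d\mathbf 1\{\beta^dP>\lambda+p\}.
\end{equation}
Assume that $P$ has a uniformly Lipschitz density given $(E,D)$, that $m(0)=0$ for some $\lambda>0$, and that the density of $P$ is positive at $\lambda/\beta^d$. Then $m$ has the expansion in Assumption~A. In both models we continue to assume $\sigma^2>0$.

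\medskip
All asymptotic statements refer to $B\to\infty$. Implied constants may depend on the model and on fixed policy parameters. They do not depend on $B$, the time, the lookahead horizon or the outcome. We write
\[
v(r)=\frac\pi B\cot\frac{\pi r}B,\qquad d(r)=1+\min\{r,B-r\}.
\]
The phrase ``by symmetry'' refers to the reflection $(R,y,p)\mapsto(B-R,-y,-p)$.

\section{Designing Policies}\label{sec:policies}

Each lookahead covers periods $t,\dots,t+N$ and credits leftover energy at $\lambda$ per unit. Equivalently, it minimizes a sum of terms $h$. It uses the observed $\omega_t$, implements its first decision, and is solved again at $t+1$. Ties may be broken in any measurable way.

\subsection{Stochastic lookaheads}

\begin{itemize}
\item {\bf Two-stage lookahead.} Let $V(r)$ be the least cost of periods $t+1,\dots,t+N$ from level $r$ when their data are known. The policy minimizes $h(y,\omega_t)+\E_tV(R_t+y)$. Its \emph{sampled} version replaces $\E_t$ by an average over $n$ scenarios drawn independently from the conditional law. Its \emph{$k$-stage} version models periods $t,\dots,t+k-2$ exactly, including forecast updates, and then reveals the remaining data.

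\item {\bf Fixed-forecast dynamic program.} Each $\omega_{t+j}$ is given its correct conditional law given $\F_t$. These laws are never revised inside the lookahead, so the periods are treated as independent. Bellman's equation is solved exactly, with the storage level as the only state carried between periods.
\end{itemize}

\subsection{The parametric cost function approximation}

The CFA solves a deterministic problem in which $f_{t,t+\tau}$ is multiplied, coordinate by coordinate, by factors that depend only on $\tau$. Fix $z>0$ and put $a=z^2\sigma^2/4$.

\begin{itemize}
\item {\bf Constant multiplier (Model I).} All future wind forecasts are multiplied by the same $\theta\ge0$. The untuned lookahead has $\theta=1$.

\item {\bf Wind table (Model I).} Let $\tau^*=B^2/(\pi^2a)$ and $N\ge2\tau^*$. Define the margin
\begin{equation}\label{cycloid}
b(\tau)=\frac B\pi\Big(\arcsin\sqrt x+\sqrt{x(1-x)}\Big),\qquad x=\min\{1,\tau/\tau^*\}.
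\end{equation}
Up to scaling, this is an arc of a cycloid. It starts as $z\sigma\sqrt\tau$ and levels off at $B/2$. Fix $\varepsilon\in(0,1]$ with $\varepsilon\mu<w$. The wind multipliers $\theta_\tau$ make the cumulative bias $\Theta_\tau=\mu\sum_{j\le\tau}(\theta_j-1)$ oscillate between $-b$ and $b$. Precisely, $\theta_\tau=1$ for $\tau<H$. Then $\theta_\tau=1-\varepsilon$ until $\Theta_\tau\le-b(\tau)$ (a \emph{trough}), then $\theta_\tau=1+\varepsilon$ until $\Theta_\tau\ge b(\tau)$ (a \emph{peak}), and so on.

\item {\bf Price table (Model II).} Let $K_0$ be a sufficiently large constant and $N\ge K_0B$. Forecasts are unchanged for $\tau<H$, and the wind multiplier is zero afterwards. At $\tau=H+i$, for $0\le i\le B/\gamma^d$, the price forecast is scaled to $(\lambda+\kappa a\,v(x_i))/\beta^d$, where $x_i$ is the point of $[K_0,B-K_0]$ nearest to $i\gamma^d$. Later price multipliers are zero.
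\end{itemize}

\subsection{The price implied by a lookahead}

We need two standard facts. The first is the trial-price argument for deterministic storage; see, for example, \citet{CFGZ}. Consider data $\tilde\omega_0,\dots,\tilde\omega_N$ and an initial level $r\in[0,B]$. The constraints are polyhedral and the costs extend to finite convex functions. Hence every optimal plan has Lagrange multipliers $\Lambda_0,\dots,\Lambda_N$ and $\Lambda_{N+1}=0$ with the following properties.
\begin{itemize}
\item The flow $y_j$ responds to $\Lambda_j$.
\item If the store is not full after period $j$, then $\Lambda_{j+1}\le\Lambda_j$. If it is not empty, then $\Lambda_{j+1}\ge\Lambda_j$.
\end{itemize}
For $0<r<B$, every subgradient of the optimal value at $r$ occurs as $-\Lambda_0$. The \emph{trial path} at price $p$ is $L_j=r+\sum_{i\le j}Y(p,\tilde\omega_i)$.

\begin{lemma}\label{lem:trial}
\begin{itemize}
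\item[a)] We have $\Lambda_0\ge p$ if the trial path falls below $0$ while all its earlier values are below $B$. The same holds if $p\le0$ and the whole path is below $B$.
\item[b)] We have $\Lambda_0\le p$ if the trial path exceeds $B$ while all its earlier values are positive. The same holds if $p\ge0$ and the whole path is positive.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $\Lambda_0<p$. By induction, as long as the earlier values of the trial path are below $B$, we have $\Lambda_j<p$ and $y_j\le Y(p,\tilde\omega_j)$, and the planned level after period $j$ is at most $L_j$. In the first case of a) the plan is infeasible. In the second, $\Lambda_{N+1}<p\le0$. Both are contradictions. Part b) follows by symmetry.
\end{proof}

Let $\bar p$ exceed the Lipschitz constant of $h(\cdot,\omega_t)$ for all outcomes. A response to a price above $\bar p$ is the right endpoint of $I$, and it also responds to $\bar p$. The same holds at $-\bar p$, so the price of an implemented decision can always be taken in $[-\bar p,\bar p]$.

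\begin{lemma}\label{lem:step}
Let $Q$ be convex and $\bar p$-Lipschitz on $[0,B]$, and infinite elsewhere. For $r\in[0,B]$, let $Q^-(r)=\min_{y\in I}\{h(y,\omega)+Q(r+y)\}$. Every minimizer $y$ responds to a price $p\in-\partial Q(r+y)$ with $|p|\le\bar p$. If $0<r<B$, every element of $-\partial Q^-(r)$ is such a price. In particular, $Q^-$ is $\bar p$-Lipschitz.
\end{lemma}

\begin{proof}
Apart from the bound on $p$, these are the subdifferential rules for a sum and for an infimal convolution. If $p>\bar p$, then $r+y=0$ and $y=\max I\ge0$. Thus $r=0$, and $p$ can be replaced by $\bar p$. The case $p<-\bar p$ is symmetric.
\end{proof}

Call a continuous nonincreasing $\phi:\mathbb R\to[0,\bar p]$ with $\phi(0)=\bar p$ a \emph{ceiling} for $Q$ if every element of $-\partial Q(x)$ is at most $\phi(x)$ for $0<x<B$. The price in Lemma~\ref{lem:step} then satisfies
\begin{equation}\label{ceil}
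p\le\phi(r+y)\le\phi(r-w).
\end{equation}
Consequently $\phi(\cdot-w)$ is a ceiling for $Q^-$, and for any expectation of such functions.

\section{The Cost of a Pricing Rule}\label{sec:index}

A family of policies, one for each $B$, has \emph{index} $\alpha>0$ if $y_t$ responds to a price $p_t\in[-\bar p,\bar p]$ such that
\begin{equation}\label{index}
\begin{gathered}
p_t=\tfrac12\alpha\kappa\sigma^2\,v(R_t)+O\big(d(R_t)^{-2}\big)\quad\text{if }1\le R_t\le B-1,\\
p_t>0\ \text{ if }R_t\le B/4,\qquad p_t<0\ \text{ if }R_t\ge3B/4 .
\end{gathered}
\end{equation}
This section shows that the index determines the asymptotics of the excess cost. Informally, the storage level has density proportional to $\sin^\alpha(\pi r/B)$, and cost accrues at a rate proportional to $\cot^2(\pi r/B)$. The product is integrable exactly when $\alpha>1$. The proof uses perturbed test functions \citep{Kushner} and drift estimates in the manner of \citet{Lamperti}.

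Let $Z_t=R_t+G_t$ and $r_t=R_{t-H}$. By \eqref{corr}, $Z_{t+1}=Z_t+u_t+\xi_{t+1}$. Fix a constant $K\ge3$ such that $r_t,R_t,R_{t+1},Z_t,Z_{t+1}$ are always within $K$ of one another. Write $\hat\E=\E_{t-H}$. The lagged level is useful because $r_t$ is $\F_{t-H}$-measurable, while $\omega_t$ is independent of $\F_{t-H}$.

For fixed $B$, let $\av X$ be the limit of $T^{-1}\sum_{H\le t<T}\E X_t$ along a sequence $T\to\infty$. We choose the sequence so that $\av h=\Delta$, and thin it so that the other averages used below converge.

\begin{lemma}\label{lem:drift}
For every policy and every $\psi\in C^2[-K,B+K]$,
\begin{equation}\label{drift}
\av{u\,\psi(Z)+\tfrac12(\sigma^2+u^2)\psi'(Z)}=O\Big(\Big\langle\max_{|x-r|\le K}|\psi''(x)|\Big\rangle\Big),
\end{equation}
with a constant that depends only on the model.
\end{lemma}

\begin{proof}
Let $\Psi'=\psi$ and $\Gamma_t=\Psi(Z_t)+\frac12\psi'(Z_t)\chi_t$. Taylor's formula gives
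\[
\E_t\Gamma_{t+1}-\Gamma_t=u_t\psi(Z_t)+\tfrac12\psi'(Z_t)\big(u_t^2+\E_t[\xi_{t+1}^2+\chi_{t+1}]-\chi_t\big)+O\Big(\max_{|x-r_t|\le K}|\psi''(x)|\Big).
\]
Apply \eqref{corr} and average. The left side averages to zero because $\Gamma_t$ is bounded.
\end{proof}

We also use the conjugate function
\[
h_t^*(p)=\max_{y\in I}\{p(y-W_t)-h(y,\omega_t)\}=\int_0^p\big(Y(p',\omega_t)-W_t\big)\,dp' .
\]
It satisfies $h_t\ge pu_t-h_t^*(p)$, with equality if $y_t$ responds to $p$. Moreover, for $|p|,|p'|\le\delta$,
\begin{equation}\label{conj}
\E h_t^*(p)=\frac{p^2}{2\kappa}+O(|p|^3),\qquad
|h_t^*(p)-h_t^*(p')|\le|p-p'|\,\big(Y(\delta,\omega_t)-Y(-\delta,\omega_t)\big),
\end{equation}
and the last factor has mean $O(\delta)$.

\begin{proposition}\label{prop:all}
Uniformly over all policies,
\[
\text{a)}\quad\Delta\ge\big(1-O(B^{-1/4})\big)\Delta_B,\qquad\qquad
\text{b)}\quad\av{d(r)^{-2}}=O(\Delta).
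\]
\end{proposition}

\begin{proof}
a) Take $\ell=B^{3/4}$, $\eta=\pi/(B+2\ell)$ and $\psi(x)=\kappa\sigma^2\eta\cot(\eta(x+\ell))$. Then $\psi^{(i)}=O(\ell^{-1-i})$ for $i\le2$, and $-\psi'=\kappa\sigma^2\eta^2+\psi^2/(\kappa\sigma^2)$. By \eqref{drift},
\[
\av{u\psi(Z)}\ge\frac{\kappa\sigma^4\eta^2}2+\frac{\av{\psi(r)^2}}{2\kappa}-O(\ell^{-3}).
\]
Since $\psi(Z_t)=\psi(r_t)+O(\ell^{-2})$, \eqref{conj} gives $\av{h^*(\psi(Z))}=\av{\psi(r)^2}/(2\kappa)+O(\ell^{-3})$. Subtracting proves a).

b) Take $\psi(x)=1/(x+\ell)$, where $\ell$ is now a large constant. Then \eqref{drift} gives $\av{u\psi(Z)}\ge\frac{\sigma^2}4\av{\psi(r)^2}$. We also have $\psi(Z)\le2\psi(r)$, and $h_t^*$ is nondecreasing on $[0,\infty)$. Hence, for $0<\delta\le1$,
\[
\Delta\ge\delta\av{u\psi(Z)}-\av{h^*(2\delta\psi(r))}\ge\big(\tfrac14\sigma^2\delta-O(\delta^2)\big)\av{\psi(r)^2}.
\]
Choose $\delta$ small, and add the symmetric bound.
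\end{proof}

The next result applies to any policy that pushes too weakly away from the boundaries.

\begin{proposition}\label{prop:weak}
Let $0<\alpha\le1$. Suppose that
\begin{equation}\label{weak}
\hat\E u_t^+\le\frac{\alpha\sigma^2}{2(1+r_t)}+O\big((1+r_t)^{-2+\alpha/2}\big),
\end{equation}
and that the same bound holds for $u_t^-$ with $B-r_t$ in place of $r_t$. Then $\Delta=\Omega(B^{-1-\alpha})$ if $\alpha<1$, and $\Delta=\Omega(B^{-2}\log B)$ if $\alpha=1$. Condition \eqref{weak} holds whenever $y_t$ responds to a price
\begin{equation}\label{weakp}
p_t\le\frac{\alpha\kappa\sigma^2}{2(1+R_t)}+O\big((1+R_t)^{-2+\alpha/2}\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $F(x)=x^{-\alpha}$ if $\alpha<1$, and $F(x)=x^{-1}\log x$ if $\alpha=1$. Put $L=B+4K$ and $\psi(r)=F(x)-F(L-x)$, where $x=r+2K$. This function is decreasing, with $\psi'=O(d^{-1})$ and $\psi''=O(d^{-2})$. The hypotheses give $\hat\E|u_t|=O(1/d(r_t))$. In \eqref{drift}, drop the term $u^2\psi'\le0$ and replace $Z$ by $r$ to obtain
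\[
\av{\psi(r)\,\hat\E u+\tfrac12\sigma^2\psi'(r)}\ge-O\big(\av{d(r)^{-2}}\big).
\]
For $r\le B/2$ we have $0\le\psi\le F(x)=O(x^{-\alpha/2})$. So the quantity averaged on the left is at most $\frac12\sigma^2(\alpha\psi/x+\psi')+O(d^{-2})$. Moreover,
\[
\frac\alpha x\psi+\psi'=\Big[\frac\alpha xF(x)+F'(x)\Big]+F'(L-x)-\frac\alpha xF(L-x)\le\frac1{x^2}-\frac{\alpha F(L)}L .
\]
The case $r>B/2$ is symmetric. Therefore $F(L)/L=O(\av{d(r)^{-2}})$, and Proposition~\ref{prop:all}b) gives the lower bounds.

Under \eqref{weakp}, $p_t$ is strictly below a positive $p'$ of the same form with $r_t$ in place of $R_t$. Thus $u_t^+\le Y(p',\omega_t)-W_t$ and $\hat\E u_t^+\le m(p')$, which gives \eqref{weak}.
\end{proof}

\begin{theorem}\label{thm:index}
Under Assumption A, a family of policies with index $\alpha$ satisfies
\[
\frac\Delta{\Delta_B}=
\begin{cases}
\dfrac{\alpha^2}{4(\alpha-1)}+o(1),&\alpha>1,\\[8pt]
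(\tfrac14+o(1))\log B,&\alpha=1,\\[3pt]
\Theta(B^{1-\alpha}),&0<\alpha<1.
\end{cases}
\]
\end{theorem}

\begin{proof}
Put $\eta=\pi/(B+4K)$, and define
\[
\hat v(x)=\eta\cot(\eta(x+2K)),\qquad q(x)=\frac\eta{\sin(\eta(x+2K))},\qquad M_s=\av{q(r)^s}.
\]
Then $\hat v'=-q^2$, $q'=-q\hat v$ and $q^2=\hat v^2+\eta^2$, and $q$ is of exact order $1/d$ on $[0,B]$. Also $\hat v=v+O(d^{-2})$ on $[1,B-1]$, because $v(r)-1/r+1/(B-r)$ is $B^{-1}$ times a smooth function of $r/B\in[0,1]$. Below, $\hat v$ and $q$ are evaluated at $r_t$.

By \eqref{index}, $p_t$ lies strictly between two $\F_{t-H}$-measurable prices of the form $\frac12\alpha\kappa\sigma^2\hat v+O(q^2)$. So $y_t$ lies between the responses to these prices. Using Assumption~A, \eqref{conj} and $h_t=p_tu_t-h_t^*(p_t)$, we get
\begin{equation}\label{mom}
\hat\E u_t=\tfrac12\alpha\sigma^2\hat v+O(q^2),\qquad \hat\E|u_t|=O(q),\qquad
\hat\E h_t=\tfrac18\alpha^2\kappa\sigma^4\hat v^2+O(q^3).
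\end{equation}
It remains to estimate $\av{\hat v^2}$ and $M_3$.

\emph{Step 1: time near the boundaries.} We claim that
\begin{equation}\label{layer}
M_{2+\alpha}=O(B^{-2}M_{\alpha-1}).
\end{equation}
Write $x=Z+K$, so that $r\le x\le r+2K$. In \eqref{drift}, use $\psi=x(x+A)^{-\alpha-1}$ multiplied by a smooth function of $x/B$ that equals one for $x\le B/10$ and zero for $x\ge B/5$. The constant $A\ge2K$ is chosen below.

If $r\le B/11$, then $u\ge0$ by \eqref{index}, and therefore
\begin{align*}
u\psi+\tfrac12(\sigma^2+u^2)\psi'
&=\frac{ux(x+A)+\frac12(\sigma^2+u^2)(A-\alpha x)}{(x+A)^{\alpha+2}}\\
&\ge\frac{\frac12\sigma^2A+ux^2-\frac12\alpha(\sigma^2+u^2)x}{(x+A)^{\alpha+2}} .
\end{align*}
In the last two terms of this fraction, replace $x$ by $r$ in both numerator and denominator. The error is $O((1+|u|(1+r))(r+A)^{-\alpha-2})$. By \eqref{mom} and $|u|\le2w$,
\[
(1+r)\hat\E|u|=O(1),\qquad r\hat\E u^2=O(1),\qquad r^2\hat\E u=\tfrac12\alpha\sigma^2r+O(1+r^3/B^2).
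\]
The remainder in \eqref{drift} is also $O((r+A)^{-\alpha-2})$. After subtracting it, the conditional mean is at least
\[
(r+A)^{-\alpha-2}\big(c_1A-c_2-c_2r^3/B^2\big),
\]
where $c_1,c_2>0$ do not depend on $A$. Choose $A$ so that $c_1A-c_2\ge1$.

If $B/11<r\le B/4$, every term of \eqref{drift} has conditional mean $O(B^{-1-\alpha})=O(B^{-2}q^{\alpha-1})$. If $r>B/4$, every term vanishes. Hence $\av{q^{2+\alpha}\mathbf 1\{r\le B/11\}}=O(B^{-2}M_{\alpha-1})$. The upper boundary is symmetric, and between the two regions $q^3=O(B^{-3})$. This proves \eqref{layer}.

\emph{Step 2: two identities.} Use $\psi=\hat v$ and $\psi=\hat v\log(1/q)$ in \eqref{drift}. For $i\le2$, their $i$th derivatives are $O(q^{1+i})$ and $O(q^{1+i}(1+|\log q|))$, respectively. After replacing $Z$ by $r$ and applying \eqref{mom}, the main term is $\frac12\sigma^2\av{\alpha\hat v\psi+\psi'}$. We obtain
\begin{align}
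(\alpha-1)\av{\hat v^2}&=\eta^2+O(M_3),\label{id1}\\
\av{\hat v^2}&=\eta^2\av{\log(1/q)}+O\big(\av{q^3(1+|\log q|)}\big)\qquad\text{if }\alpha=1.\label{id2}
\end{align}

\emph{Step 3: the three cases.} Let $\alpha>1$. Since $q$ is bounded, \eqref{layer} gives $M_{2+\alpha}\to0$. Jensen's inequality then gives $M_{\alpha-1}\to0$, so \eqref{layer} improves to $M_{2+\alpha}=o(\eta^2)$. For every $\delta>0$ there is $c_\delta$ with $q^3\le\delta q^2+c_\delta q^{2+\alpha}$. As $M_2=\av{\hat v^2}+\eta^2$, it follows that $M_3=o(M_2)$. Now \eqref{id1} gives $\av{\hat v^2}\sim\eta^2/(\alpha-1)$ and $M_3=o(\eta^2)$.

Let $\alpha=1$. Then $M_3=O(\eta^2)$ by \eqref{layer}. Since $q^3(1+|\log q|)\le\delta q^2+c_\delta q^3$, \eqref{id2} gives
\[
M_2=\eta^2\av{\log(1/q)}+O(\delta M_2+c_\delta\eta^2).
\]
From $q\ge\eta$ we first get $M_2=O(\eta^2\log B)$. Jensen's inequality then gives
\[
0\le\av{\log(q/\eta)}\le\tfrac12\log(M_2/\eta^2)=O(\log\log B).
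\]
Hence $\av{\hat v^2}\sim\eta^2\log B$. In both cases, the last formula in \eqref{mom} gives the result.

Let $\alpha<1$. Then $M_{\alpha-1}=O(B^{1-\alpha})$, so $M_3=O(M_{2+\alpha})=O(B^{-1-\alpha})$. By \eqref{id1} and \eqref{mom}, $\Delta=O(B^{-1-\alpha})$. Since $v(r)\le1/r$, condition \eqref{index} implies \eqref{weakp} and its reflection. Proposition~\ref{prop:weak} gives the matching lower bound.
\end{proof}

\begin{corollary}\label{cor:opt}
Under Assumption A, $\Delta^*\sim\Delta_B$, and every family of index $2$ satisfies $\Delta/\Delta^*\to1$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:all}a) and Theorem~\ref{thm:index}, it suffices to exhibit a family of index $2$. Use the decision of Lemma~\ref{lem:step}, with $-Q'$ equal to $\kappa\sigma^2v$ truncated to $[-\bar p,\bar p]$.
\end{proof}

\section{Comparing the Policies}\label{sec:compare}

\subsection{Tuned deterministic lookaheads}

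\begin{theorem}\label{thm:table}
\begin{itemize}
\item[a)] The wind table in Model I and the price table in Model II have index $z^2/2$. Hence, for fixed $z$,
\[
\frac\Delta{\Delta^*}=
\begin{cases}
\dfrac{z^4}{8(z^2-2)}+o(1),&z>\sqrt2,\\[8pt]
(\tfrac14+o(1))\log B,&z=\sqrt2,\\[3pt]
\Theta(B^{1-z^2/2}),&0<z<\sqrt2.
\end{cases}
\]
With $z=2$, both tables are asymptotically optimal among all nonanticipative policies.
\item[b)] In Model I, every constant multiplier has $\Delta/\Delta^*=\Omega(B)$, uniformly in $\theta$ and $N$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The wind table.} Define the lines $l_r(\tau)=r+a\,v(r)\tau$, and let $\tau_r=\tau^*\sin^2(\pi r/B)$. We have $\partial_rl_r(\tau)=1-\tau/\tau_r$. Comparing with \eqref{cycloid} gives
\begin{equation}\label{env}
b(\tau)=\inf_{0<r\le B/2}l_r(\tau),\qquad b(\tau_r)=l_r(\tau_r)\quad(0<r\le B/2).
\end{equation}
The function $b$ is nondecreasing. It satisfies $b(\tau)\le2\sqrt{a\tau}$, because $\varphi+\sin\varphi\cos\varphi\le2\sin\varphi$ on $[0,\pi/2]$.

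By construction, $|\Theta_\tau|\le b(\tau)+\varepsilon\mu$. A run of $n$ equal multipliers $1\pm\varepsilon$ that starts just after time $\tau$ satisfies
\[
\varepsilon\mu(n-2)\le b(\tau)+b(\tau+n)\le4\sqrt{a(\tau+n)},
\]
so $n=O(1+\sqrt\tau)$. Thus, for a constant $c$, every interval $[\tau,\tau+c(1+\sqrt\tau)]$ contains a trough and a peak.

Let $K_1$ be a large constant. Suppose $R_t\le B-2K_1$, and set $r=R_t+K_1$. Since $|v(r)|\le1/K_1$, there is a small $p$ with $m(p)=av(r)$. By \eqref{YI}, the trial path at this price is
\[
L_j=l_r(j)+\Theta_j-K_1+O(1).
\]
The term $O(1)$ accounts for the first $H$ forecasts, and its bound does not depend on $K_1$.

Suppose first that $r\le B/2$, and take a trough $j\in[\tau_r,\tau_r+c(1+\sqrt{\tau_r})]$. We have $av(r)\sqrt{\tau_r}=\sqrt a\cos(\pi r/B)\le\sqrt a$. So \eqref{env} gives $l_r(i)\le b(j)+O(1)$ for all $i\le j$. Consequently,
\begin{equation}\label{exit}
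L_j\le O(1)-K_1,\qquad L_i\le B+O(1)-K_1\quad(i<j).
\end{equation}
Suppose next that $r>B/2$. Then $l_r(i)=B-l_{B-r}(i)\le B-b(i)$ for all $i$. So \eqref{exit} holds at the first trough $j\ge\tau^*$, where $b(j)=B/2$.

In both cases $j\le N$ for large $B$. For large $K_1$, Lemma~\ref{lem:trial}a) gives $\Lambda_0\ge m^{-1}(av(R_t+K_1))$. The same argument with peaks gives $\Lambda_0\le m^{-1}(av(R_t-K_1))$ when $R_t\ge2K_1$. We have $m^{-1}(x)=\kappa x+O(x^2)$ and $v'=O(d^{-2})$ on $[1,B-1]$, so these bounds give \eqref{index} with $\alpha\sigma^2/2=a$. Within $2K_1$ of a boundary, the first line of \eqref{index} holds trivially for the truncated price.

\emph{The price table.} Let $K_0<r<B-K_0$ and $p=\kappa av(r)$, and consider the periods $H+i$ with $i\le B/\gamma^d$. For large $K_0$, \eqref{YII} shows that the trial path does not charge in these periods, since $\beta^c\beta^d<1$. It discharges $\gamma^d$ exactly when $i\gamma^d<r$. It therefore falls to $R_t-r+O(1)$, after which it rises by $\beta^c\gamma^c$ per period. The first $H$ periods move it by $O(1)$. For a large constant $K_1$, Lemma~\ref{lem:trial} gives $\Lambda_0\ge p$ whenever $r\ge R_t+K_1$, and $\Lambda_0\le p$ whenever $r\le R_t-K_1$. This again yields \eqref{index}. Part a) follows from Theorem~\ref{thm:index} and Corollary~\ref{cor:opt}.

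\emph{Constant multipliers.} Let $\theta\le1$; the other case is symmetric. The trial path at $p=0$ does not increase from lead time $H$ on. By Lemma~\ref{lem:trial}a), $u_t\ge0$ whenever $R_t<B-Hw$. Applying \eqref{drift} to $\psi=1$ and $\psi(x)=B+K-x$ gives
\[
\av{u^+}=\av{u^-},\qquad \tfrac12\sigma^2\le(B+2K)\av{u^+}.
\]
Finally, $\av{u^-}\le2w\av{\mathbf 1\{R\ge B-Hw\}}=O(\Delta)$ by Proposition~\ref{prop:all}b). Thus $\Delta=\Omega(1/B)$.
\end{proof}

\subsection{Two-stage lookaheads}

For $0<r<B$, let $-\Lambda(r)$ be the left or the right derivative of the scenario value $V$ at $r$. Lemma~\ref{lem:trial} with $p=\pm\bar p$ shows that $|\Lambda(r)|\le\bar p$. The next lemma shows that the mean of $\Lambda(r)$ is half of the index-$2$ price $\kappa\sigma^2v(r)$.

\begin{lemma}\label{lem:half}
The following hold conditionally on $\F_t$.
\begin{itemize}
\item[a)] For every $N$ and $1\le r<B$, $\Lambda(r)$ is stochastically dominated by a variable $\Lambda^\sharp\ge0$ whose law depends only on $r$, with
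\[
\E\Lambda^\sharp\le\frac{\kappa\sigma^2}{2r}+O(r^{-2}),\qquad \E(\Lambda^\sharp)^2=O(r^{-2}).
\]
\item[b)] If $N\ge B^3$ and $1\le r\le B-1$, then $\E_t\Lambda(r)=\frac12\kappa\sigma^2v(r)+O(d(r)^{-2})$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $0<p\le p_0$, where $p_0$ is a small constant, and continue the trial path $L_j=r+\sum_{i=1}^jY(p,\omega_{t+i})$ indefinitely. Apply the construction of Section~\ref{sec:forecast} to $Y(p,\omega_t)-m(p)$, obtaining $\xi^p$, $\chi^p$ and $\sigma_p^2$. Since $\E|Y(p,\omega_0)-W_0|=m(p)$, the covariance formula gives $\sigma_p^2=\sigma^2+O(p)$. For $0<s\le3p/(\kappa\sigma^2)$, put
\[
X_j=r+jm(p)+\sum_{i=1}^j\xi^p_{t+i},\qquad \hat X_j=X_j-\tfrac12s\chi^p_{t+j}.
\]
Both are within a constant $K_2$ of $L_j$. By \eqref{corr},
\[
\E_{t+j}\,e^{-s(\hat X_{j+1}-\hat X_j)}=1-\frac{sp}\kappa+\frac{s^2\sigma^2}2+O(p^3).
\]
Set $s_\pm(p)=2p/(\kappa\sigma^2)\pm cp^2$, choosing first $c$ large and then $p_0$ small. Then $e^{-s\hat X_j}$ is a supermartingale for $s=s_-$ and a submartingale for $s=s_+$.

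Until $L_j$ leaves $[0,B]$, the process $(X_j+K_2)^2+\chi^p_{t+j}$ has conditional drift at least $\sigma_p^2\ge\sigma^2/2$. The conditional mean of the remaining time to exit is therefore always $O(B^2)$. By Markov's inequality on successive blocks, the probability of no exit by time $B^3$ is $e^{-\Omega(B)}$.

Let $\beta(p)$ be the probability that the exit is below $0$. Optional stopping gives
\begin{equation}\label{ruin}
J(s_+,r+2K_2)\le\beta(p)\le J(s_-,r-2K_2),\qquad J(s,r)=\frac{e^{-sr}-e^{-sB}}{1-e^{-sB}} .
\end{equation}
For all but countably many $p$, the path almost surely never equals $0$ or $B$ in Model~I. In general it may do so, and we handle this by moving the barriers. Apply \eqref{ruin} to the intervals $[1,B+1]$ and $[-1,B-1]$, which amounts to increasing $K_2$ by one. If the path does not leave $[1,B+1]$ at the bottom by time $N$, Lemma~\ref{lem:trial}b) gives $\Lambda(r)\le p$. If it leaves $[-1,B-1]$ at the bottom by time $N$, Lemma~\ref{lem:trial}a) gives $\Lambda(r)\ge p$. With the enlarged $K_2$, we obtain
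\begin{align}
\Prob(\Lambda(r)>p\mid\F_t)&\le J(s_-,r-2K_2)&&\text{for all }N\text{ and }4K_2\le r<B,\label{tailu}\\
\Prob(\Lambda(r)\ge p\mid\F_t)&\ge J(s_+,r+2K_2)-e^{-\Omega(B)}&&\text{for }N\ge B^3\text{ and }0<r\le B-4K_2.\label{taill}
\end{align}

For $0\le r\le B$ we have $0\le J(s,r)\le e^{-sr}$. For $p_0\le p\le\bar p$, the probability in \eqref{tailu} is at most its value at $p_0$, which is $e^{-\Omega(r)}$. Let $\Lambda^\sharp$ have tail $\exp\{-(r-2K_2)s_-(\min\{p,p_0\})\}$ for $0\le p<\bar p$, and zero afterwards. Both substitutions $s=s_\pm(p)$ satisfy $dp=(\frac12\kappa\sigma^2+O(s))\,ds$. Integrating the tail proves a) for $r\ge4K_2$. For smaller $r$, take $\Lambda^\sharp=\bar p$.

For b) we may assume $4K_2\le r\le B-4K_2$. Expanding the denominator of $J$ gives
\[
S(r):=\int_0^\infty J(s,r)\,ds=\sum_{n\ge0}\Big(\frac1{r+nB}-\frac1{(n+1)B}\Big),\qquad S'(r)=O(r^{-2}).
\]
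Integrating \eqref{tailu} and \eqref{taill} therefore yields $\E_t\Lambda(r)^+=\frac12\kappa\sigma^2S(r)+O(r^{-2})$. By symmetry, $\E_t\Lambda(r)^-=\frac12\kappa\sigma^2S(B-r)+O((B-r)^{-2})$. Finally, $S(r)-S(B-r)=v(r)$ by Euler's partial fraction expansion of the cotangent.
\end{proof}

\begin{theorem}\label{thm:two}
Let Assumption A hold.
\begin{itemize}
\item[a)] The two-stage lookahead with exact expectations and $N\ge B^3$ has index $1$. Hence $\Delta/\Delta^*=(\frac14+o(1))\log B$.
\item[b)] The exact and sampled two-stage lookaheads have $\Delta/\Delta^*=\Omega(\log B)$, uniformly in $N$ and $n$. So does the $k$-stage lookahead for every fixed $k$, uniformly in $N$.
\item[c)] In Model I, fix $\theta>0$ with $\theta\sup|W|<w$. Replace the future data in a) by $\bar\omega+\theta(\omega_{t+j}-\bar\omega)$. The resulting policy has index $\theta^2$, and so is asymptotically optimal when $\theta=\sqrt2$.
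\end{itemize}
\end{theorem}

\begin{proof}
a) By Lemma~\ref{lem:step}, $y_t$ responds to a price $p_t\in-\partial(\E_tV)(R_{t+1})$. One-sided derivatives commute with $\E_t$ by bounded convergence. Lemma~\ref{lem:half}b) and $|R_{t+1}-R_t|\le w$ give the first line of \eqref{index}. If $R_t\le B/4$, convexity gives $p_t\ge\E_t\Lambda(B/3)$, which is positive for large $B$. The upper boundary is symmetric.

b) By Lemma~\ref{lem:half}a), the conditional mean of $V$ has the ceiling $\min\{\bar p,\kappa\sigma^2/(2x)+Ax^{-2}\}$ for a large constant $A$, extended by $\bar p$ to $x\le0$. By \eqref{ceil}, each exactly modeled period shifts this ceiling by $w$. So the exact $k$-stage lookahead satisfies \eqref{weakp} with $\alpha=1$.

For the sampled lookahead, \eqref{weak} is trivial if $r_t<K+2$. Otherwise, put $r'=r_t-K-1<R_{t+1}$. By convexity, $p_t$ is at most the sample mean of $\Lambda(r')$. Condition on everything known at time $t$ before the scenarios are drawn. By Lemma~\ref{lem:half}a), $u_t^+$ is stochastically dominated by $Y(p^\sharp,\omega_t)-W_t$, where $p^\sharp$ is $(r')^{-2}$ plus the mean of $n$ independent copies of $\Lambda^\sharp$. The law of $p^\sharp$ depends only on $r'$ and $n$. Hence
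\[
\hat\E u_t^+\le\E m(p^\sharp)\le\frac{\E p^\sharp}\kappa+O\big(\E(p^\sharp)^2\big)\le\frac{\sigma^2}{2r'}+O\big((r')^{-2}\big),
\]
which is \eqref{weak} with $\alpha=1$. In all cases the reflected bound holds by symmetry, and Proposition~\ref{prop:weak} applies.

c) The modified data satisfy Assumption~A with the same $\lambda$ and $\kappa$, and with $\theta\sigma$ in place of $\sigma$. Apply Lemma~\ref{lem:half}b) to these data and repeat the proof of a).
\end{proof}

\subsection{The fixed-forecast dynamic program}

\begin{theorem}\label{thm:fixed}
Let Assumption A hold and $\sigma^2>2\sigma_0^2$. Uniformly in $N$, the fixed-forecast dynamic program satisfies
\[
\Delta/\Delta^*=\Omega\big(B^{1-2\sigma_0^2/\sigma^2}\big).
\]
\end{theorem}

\begin{proof}
Put $\alpha=2\sigma_0^2/\sigma^2\in(0,1)$ and $\nu=2-\alpha/2$. Let $Q_j$ be the expected cost-to-go in the lookahead before the data at lead time $j$ are seen, with $Q_{N+1}=0$. For a large constant $A$, define
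\[
\phi_0(x)=\kappa\sigma_0^2x^{-1}+Ax^{-\nu},\qquad \phi=\min\{\bar p,\phi_0\},
\]
with $\phi=\bar p$ on $(-\infty,0]$. We show by backward induction that $\phi$ is a ceiling for $Q_j$ when $j\ge H$. At these lead times the data have their stationary law.

Suppose that $\phi$ is a ceiling for $Q_{j+1}$. It suffices to consider $r$ with $\phi_0(r)<\bar p$, and such $r$ is large when $A$ is large. Put $p=\phi_0(r+w)$. For an outcome $\omega$, let $y$ be optimal and let $p'$ be a price from Lemma~\ref{lem:step}. Then
\[
p'\le\phi_0(r+Y(p,\omega)).
\]
Indeed, if $p'\le p$ this follows from $Y\le w$. If $p'>p$, then $y\ge Y(p,\omega)$ and it follows from \eqref{ceil}.

We therefore need $\E\phi_0(r+Y(p,\omega))\le\phi_0(r)$. Uniformly in $A$, $|\phi_0^{(i)}(r)|$ is of exact order $\phi_0(r)/r^i$, and $p=\phi_0(r)(1+O(1/r))$. Also $\E Y(p,\omega)^2=\sigma_0^2+O(p)$. By Taylor's formula,
\begin{equation}\label{super}
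\E\phi_0(r+Y(p,\omega))-\phi_0(r)=m(p)\phi_0'(r)+\tfrac12(\sigma_0^2+O(p))\phi_0''(r)+O(p/r^3).
\end{equation}
The ratio $m(p)/p$ is bounded away from zero on $(0,\bar p]$. So the first term is $-\Omega(p^2/r)$, while the others are $O(p/r^2)$. Thus \eqref{super} is negative if $rp\ge c$, for a constant $c$ independent of $A$. If $rp<c$, it equals
\[
\frac{\phi_0\phi_0'}\kappa+\frac{\sigma_0^2}2\phi_0''+O(r^{-4})
\le-(\nu+1)\Big(1-\frac\nu2\Big)\sigma_0^2A\,r^{-2-\nu}+O(r^{-4}).
\]
This is negative for large $A$, because $\nu<2$. The induction is complete.

By \eqref{ceil}, the remaining periods shift the ceiling by at most $Hw$. So $p_t\le\phi(R_t-Hw)$, which implies \eqref{weakp}. The reflected bound holds by symmetry, and Proposition~\ref{prop:weak} finishes the proof.
\end{proof}

Four remarks help to interpret these results. First, the condition in Theorem~\ref{thm:fixed} is mild for long forecasts. Consider Model~I with constant load and additive updates \eqref{mmfe}. If the $H$ simultaneous revisions have equal variances and common correlation $\varrho$, then $\sigma^2/\sigma_0^2=1+(H-1)\varrho$. For $H=24$, any $\varrho>1/23$ gives a polynomial loss. For uncorrelated revisions the theorem makes no claim.

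Second, the limiting objective for tuning $z$ is unimodal and asymmetric. The ratio in Theorem~\ref{thm:table} is about $2.53$ at $z=1.5$ and about $1.15$ at $z=2.5$. A margin that is too small is the more expensive mistake.

Third, the advantage comes from tuning. The tables use lead times beyond $H$ to encode a value of stored energy, so they are longer than those of \citet{GP}. Theorem~\ref{thm:two}c) shows that a stochastic lookahead can also be repaired by one parameter. Our lower bounds do not cover lookaheads equipped with a tuned nonlinear terminal value.

Finally, all ratios compare excess costs, not total costs, and they are asymptotic. The factor $\frac14\log B$ grows slowly, and we do not estimate the capacity at which the tables overtake the two-stage lookahead.

\section{Conclusion}\label{sec:end}

For one large storage device with bounded stationary data, forecasts of fixed range and a smooth price response, the excess cost of a lookahead depends on how strongly it steers away from an empty or a full store. The two-stage lookahead steers half as strongly as it should and loses a logarithmic factor. A dynamic program with a frozen forecast loses a power of the capacity when revisions are sufficiently correlated. In Models I and II, a deterministic lookahead with an explicit table of forecast multipliers is asymptotically optimal. Networks of devices, periodic or nonstationary data, and forecast ranges that grow with the capacity are not covered and remain open.

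\end{document}
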